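# The Exact Price of Passing from Pairwise to All-Together Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise classifiers are quick to train but can contradict one another, and Hill and Doucet (2007) proposed converting them into a single 'all-together' classifier. We determine how much accuracy such a conversion can be guaranteed to keep. For $M$ equally likely, pairwise linearly separable classes, with $M$ a power of two, the answer is exactly $(1+\log_2M)/M$. A knockout scheme achieves this, and no larger value can be guaranteed even when the class regions may be arbitrary convex sets.

The exact value is found for every $M$. It is also found for unequal class probabilities, and for classifiers which may use any given number of convex cells.

A margin does not remove the loss. Pairwise margin of order $M^{-2}$ is compatible with accuracy $O((\log M)/M)$, and a margin independent of $M$ is compatible with accuracy $M^{-1/2+\epsilon}$.

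## 1. Introduction

There are two common ways to build an $M$-class classifier from affine functions on a feature space. The pairwise method trains one function for each pair of classes, and needs a further rule when the results are circular. An all-together method trains one score for each class and outputs the largest.

Hill and Doucet (2007, §7.4) combine the two. They solve the pairwise problems, map the results into an $(M-1)$-dimensional space divided into class regions, and then optimise further to reach an all-together solution. In their experiments the error rates before and after this refinement are similar. They also suggest reshaping the class regions when the standard ones do not fit the data (§2.3).

This raises a basic question. Suppose that the pairwise stage makes no errors at all. How much accuracy can be kept by the second stage, if it may use any loss, any optimiser and any convex class regions?

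The main contribution here is an exact answer. For equally likely classes the accuracy which can be guaranteed is

$$\frac{1}{M}\left(q+\frac{M}{2^q}\right),\qquad q=\lfloor\log_2M\rfloor. \tag{1}$$

This is $5/6$ for three classes and about $1.1\%$ for a thousand. Allowing several convex cells per class helps very slowly, since each doubling of the total number of cells recovers the equivalent of just one class.

The main idea is to view the pairwise outputs at an input as a tournament, in which the true class wins all of its matches. When the sizes of these outputs vary over many scales, an affine function can read only one match. A convex partition then becomes a partition of the set of tournaments into subcubes, and its accuracy is controlled by its entropy.

Section 2 sets up the problem and Section 3 discusses earlier work. The value in equation (1) is achieved in Section 4 and shown to be optimal in Section 5. Margins are considered in Section 6, and Section 7 gives examples.

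## 2. Setting up the Conversion Problem

Subsection 2.1 describes the input to a conversion, Subsection 2.2 its possible outputs, and Subsection 2.3 the way in which these are assessed.

### 2.1 Pairwise Separable Problems

Inputs are identified with their feature vectors $\mathbf x\in\mathbb R^d$, where $d$ is unrestricted. This covers any finite training set with any kernel. The classes form a set $\Theta=\{A,B,\dots\}$ of size $M\ge2$. A *problem* consists of one Borel probability measure $P_\theta$ for each class, and a training set defines a problem through its empirical measures.

**Definition 1 (Pairwise Separability and Margin)** *A problem is pairwise separable if there are affine functions $f_{AB}=-f_{BA}$ such that $f_{AB}>0$ holds $P_A$-almost surely for all $A\ne B$. It has pairwise margin $\gamma>0$ if all the measures are supported in the unit ball, and the $f_{AB}$ can be chosen with weight vectors of unit norm so that $f_{AB}\ge\gamma$ holds $P_A$-almost surely.*

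### 2.2 Unambiguous Classifiers

**Definition 2 (Score and Cell Classifiers)** *A $K$-score classifier has at most $K$ affine functions, each labelled with a class. It outputs the label of the largest, breaking ties in a fixed order. An all-together classifier has exactly one score for each class. A $K$-cell classifier is a partition of $\mathbb R^d$ into at most $K$ convex Borel sets, each labelled with a class.*

Every $K$-score classifier is a $K$-cell classifier. So is a nearest-prototype rule with $K$ prototypes, or a tree of affine tests with $K$ leaves.

The methods of Weston and Watkins (1999), Crammer and Singer (2001) and Lee, Lin, and Wahba (2004) all output all-together classifiers. In the framework of Hill and Doucet (2007) the scores are $\mathbf y^T(\theta)\mathbf f(\mathbf x)$, where $\mathbf f$ is affine and the class targets $\mathbf y(\theta)$ form a regular simplex. Conversely, the decisions of any scores $g_\theta$ are reproduced by $\mathbf f=\sum_\theta g_\theta\mathbf y(\theta)$. Replacing the standard class regions by another convex partition of the output space gives an $M$-cell classifier.

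### 2.3 Measuring Accuracy

For a classifier $h$, define the recall of class $\theta$ and the total recall by

$$r_\theta(h)=P_\theta\big(h(\mathbf x)=\theta\big),\qquad V(h)=\sum_{\theta\in\Theta}r_\theta(h).$$

With equally likely classes the accuracy is $V(h)/M$. More generally, number the classes so that their probabilities satisfy $\pi_1\ge\dots\ge\pi_M$. The accuracy is then $\sum_k\pi_kr_k(h)$.

The results are expressed through the sequence $1,1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\frac18,\dots$, given by

$$\rho_1=1,\qquad \rho_k=2^{-j}\quad\text{for }2^j<k\le2^{j+1},\ j\ge 0.$$

Its partial sums are

$$\Psi(K)=\sum_{k=1}^K\rho_k=q+\frac K{2^q},\qquad q=\lfloor\log_2K\rfloor. \tag{2}$$

The difference $1+\log_2K-\Psi(K)$ lies between $0$ and $0.09$, and vanishes at powers of two.

## 3. Discussion of Previous Work

Earlier comparisons of the two kinds of classifier are covered in Subsection 3.1, and the sources of the techniques used here in Subsection 3.2.

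### 3.1 Pairwise and All-Together Methods

The pairwise Support Vector (SV) method is described by Kreßel (1999), and is compared experimentally with all-together methods by Hsu and Lin (2002). That pairwise separability does not imply all-together separability is a textbook fact (Duda, Hart, & Stork, 2001, Ch. 5).

The closest theoretical work is that of Daniely, Sabato, and Shalev-Shwartz (2012). They prove that the best pairwise classifier is never worse than the best all-together classifier, and that it can be strictly better once $M$ exceeds an absolute constant. They note that the gap can be substantial. We know of no earlier determination of the worst-case accuracy, or of its order of magnitude.

Pairwise classifiers have recently been used to learn all-together targets under Gaussian marginals (Diakonikolas, Iakovidis, & Ma, 2026). The present results limit any distribution-free conversion in the opposite direction.

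### 3.2 Tournaments and Partitions

Elimination tournaments are used for classification by Platt, Cristianini, and Shawe-Taylor (2000) and by Beygelzimer, Langford, and Ravikumar (2009). The simulation of a tree by affine scores, which is needed in Section 4, is due to Daniely et al. (2012). They also use capacity arguments to bound approximation error, as is done in Theorem 4.

The sets of tournaments with an unbeaten player define the 'sink' function of Chattopadhyay, Mande, and Sherif (2020). Their lower bounds use Shearer's entropy inequality to show that a large, simply structured set cannot avoid many of these sets. The same principle underlies Lemma 1 and Theorem 3.

In geometry, Chazelle (1984) uses nearly touching skew edges to force large convex partitions. Pach and Tardos (2000) ask how many disjoint planar convex sets can be separated intact by successive straight cuts. The question here has a similar flavour, but the dimension is free and part of a class may be kept.

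## 4. Mapping Pairwise Results through a Knockout Scheme

The scheme in this Section uses only $M-1$ of the pairwise functions to build an all-together classifier, and requires no further training.

**Theorem 1 (Accuracy Which Can Be Kept)** *Every pairwise separable problem has the following properties.*

*(i) For any $\pi_1\ge\dots\ge\pi_M$, the supremum of $\sum_k\pi_kr_k(h)$ over all-together classifiers is at least $\sum_k\pi_k\rho_k$.*

*(ii) For any $K$, the supremum of $V(h)$ over $K$-score classifiers is at least $\min(M,\Psi(K))$.*

**Proof of Theorem 1**

We build cells numbered $1,\dots,K$, with labels $\vartheta_1,\dots,\vartheta_K$. Initially cell 1 is the whole space. The cells with $2^j<k\le2^{j+1}$ are created in round $j$, for $j=0,1,\dots$.

For (i), take $K=M$ and $\vartheta_k=k$. For (ii), we may assume that $K\le2^{M-1}$, since $\Psi(2^{M-1})=M$. In that case take $\vartheta_1=1$, and give the label $j+2$ to every cell of round $j$. In both cases, cells with equal labels are created in the same round.

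In round $j$, draw an independent uniform shift $U_j\in\{0,\dots,2^j-1\}$. The new cell $k$ challenges the old cell

$$p(k)=1+\big((k+U_j)\bmod 2^j\big),$$

and takes from it the points at which $f_{\vartheta_k\vartheta_{p(k)}}>0$. Different cells of the same round challenge different old cells.

Consider a point $\mathbf x$ with $f_{AB}(\mathbf x)>0$ for all $B\neq A$. Once it is in a cell labelled $A$ it never leaves. Suppose that the cells labelled $A$ are created in round $j$. Each of them challenges the cell currently holding $\mathbf x$ with probability $2^{-j}$, and then takes $\mathbf x$. These events are mutually exclusive. Hence $\mathbf x$ finishes with label $A$ with probability

$$\sum_{k:\,\vartheta_k=A}\rho_k. \tag{3}$$

This also holds for the label of cell 1, where the probability is one. The expected recall of class $A$ is therefore given by equation (3). It follows that some choice of shifts attains the value claimed in (i), and some choice attains that in (ii).

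It remains to represent the resulting partition by scores. For $\delta>0$, put $g_1=0$ and, for a cell $k$ of round $j$, put

$$g_k=g_{p(k)}+\delta^{2j}\big(f_{\vartheta_k\vartheta_{p(k)}}-\delta\big). \tag{4}$$

Fix any $\mathbf x$. For small $\delta$, the bracket in equation (4) has absolute value at least $\delta$, and it is positive exactly when $f_{\vartheta_k\vartheta_{p(k)}}(\mathbf x)>0$.

We claim that, for small $\delta$, after round $j$ the score of the cell holding $\mathbf x$ leads all others by at least $\delta^{2j+1}$. This is immediate for $j=0$. Before a later round $j$ the lead is at least $\delta^{2j-1}$, and each new score differs from that of the cell it challenges by $O(\delta^{2j})$. The holder and its challenger, if there is one, therefore stay ahead of all other cells by at least $\delta^{2j-1}/2$. Equation (4) decides between these two correctly, with a gap of at least $\delta^{2j+1}$. This proves the claim.

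The score classifier thus converges pointwise to the partition as $\delta\to0$, and the recalls converge by bounded convergence. ∎

For a finite training set a single small $\delta$ suffices, so the suprema are attained.

Because the argument is pointwise, it also applies to imperfect pairwise classifiers. One restricts attention to the inputs at which the true class wins all its comparisons, and orders the classes by their mass on this set. As $\rho_k$ is non-increasing, at least a fraction $\Psi(M)/M$ of that mass is kept in the limit.

## 5. Optimality of the Knockout Scheme

We now show that neither part of Theorem 1 can be improved. Subsection 5.1 proves a bound for tournaments, and Subsection 5.2 transfers it to convex partitions.

### 5.1 Basic Definitions

Take $d=M(M-1)/2$, with one coordinate for each unordered pair of classes. Orient each pair arbitrarily and write $x_{BA}=-x_{AB}$.

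**Definition 3 (Tournaments and Subcubes)** *A tournament is a vector $\boldsymbol\sigma\in\{-1,+1\}^d$, in which $\sigma_{AB}=+1$ means that $A$ defeats $B$. A subcube is a set of tournaments obtained by fixing the results of some matches. The uniform distribution on tournaments is denoted $\mathcal U$, and $\mathcal U_A$ denotes $\mathcal U$ conditioned on $A$ winning all its matches.*

**Lemma 1** *Let the tournaments be partitioned into at most $K$ subcubes $c$, with labels $\vartheta(c)\in\Theta$. Then*

$$\sum_c\mathcal U_{\vartheta(c)}(c)\le\Psi(K).$$

**Proof of Lemma 1**

Suppose that $c$ fixes $n_c$ matches, so that $\mathcal U(c)=2^{-n_c}$ and $\sum_c2^{-n_c}=1$. If none of these results is a defeat for $A$, then $\mathcal U_A(c)\ge2^{-n_c}$. Each match has one loser, so this applies to at least $M-1-n_c$ classes other than $\vartheta(c)$. Hence

$$M=\sum_c\sum_{A\in\Theta}\mathcal U_A(c)\ \ge\ \sum_c\mathcal U_{\vartheta(c)}(c)+\sum_c(M-1-n_c)2^{-n_c},$$

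which rearranges to

$$\sum_c\mathcal U_{\vartheta(c)}(c)\le\sum_c(1+n_c)2^{-n_c}. \tag{5}$$

The inequality $1+t\le2^t$ holds for every integer $t$. With $q=\lfloor\log_2K\rfloor$ and $t=n_c-q$ it gives $1+n_c\le q+2^{n_c-q}$. The right-hand side of equation (5) is therefore at most $q+K2^{-q}$. ∎

### 5.2 Presentation of the Bound

Tournaments alone do not make a hard problem, because the linear scores $\sum_Bx_{AB}$ identify an unbeaten class. To prevent results from being added up, each is multiplied by a random scale.

**Theorem 2 (Accuracy Which Can Be Lost)** *For all $M\ge2$, $K_0\ge M$ and $\epsilon>0$ there is a pairwise separable training set, with classes of equal size, having the following properties.*

*(i) Every $K$-cell classifier with $K\le K_0$ satisfies $V(h)\le\Psi(K)+\epsilon$.*

*(ii) For any class probabilities $\pi_1\ge\dots\ge\pi_M$, every all-together classifier satisfies $\sum_k\pi_kr_k(h)\le\sum_k\pi_k\rho_k+\epsilon$.*

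**Proof of Theorem 2**

Let $T=M^2$, and let $L\ge K_0^2M^5/\epsilon$ be an integer. A point of class $A$ has coordinates

$$x_e=\sigma_eT^{J_e},$$

where $\boldsymbol\sigma\sim\mathcal U_A$ and, independently, the exponents $J_e$ are independent and uniform on $\{1,\dots,L\}$. Thus $P_A$ is uniform on a finite set whose size does not depend on $A$. The functions $f_{AB}(\mathbf x)=x_{AB}$ separate the classes pairwise.

Fix a $K$-cell classifier and discard its empty cells. Any two cells $c,c'$ are disjoint and convex. There is therefore a non-constant affine function $\ell_{cc'}=-\ell_{c'c}$ which is non-negative on $c$ and non-positive on $c'$. Since the cells cover the space, at any point where none of these functions vanishes we have

$$\mathbf x\in c\iff\ell_{cc'}(\mathbf x)>0\ \text{ for all }c'\ne c. \tag{6}$$

Write one of these functions as $b+\sum_ew_ex_e$. Its terms have magnitudes $|b|$ and $|w_e|T^{J_e}$, which do not depend on $\boldsymbol\sigma$. Call the exponent vector $\mathbf J$ *bad* if, for some $\ell_{cc'}$, two non-zero magnitudes have a ratio in $[1/T,T]$.

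For a given pair of terms, fix all exponents except one which occurs in the pair. At most three of its $L$ values put the ratio in this interval. Consequently

$$P(\mathbf J\text{ is bad})\le\frac3L\binom K2\binom{d+1}2\le\frac{K^2M^4}L\le\frac\epsilon M. \tag{7}$$

Suppose that $\mathbf J$ is not bad. In each $\ell_{cc'}$ the largest magnitude is more than $T$ times each of the others, and so exceeds their sum, because $d<T$. As $\boldsymbol\sigma$ ranges over all tournaments, $\ell_{cc'}$ therefore never vanishes. Its sign is either constant or equal to $\pm\sigma_e$ for a single match $e$.

By equation (6), the tournaments which are mapped into a given cell form a subcube or the empty set. These subcubes partition the tournaments. Lemma 1 shows that the total recall, conditional on $\mathbf J$, is at most $\Psi(K)$. For bad $\mathbf J$ it is at most $M$. The distribution of $\mathbf J$ is the same for every class, so averaging and using equation (7) proves (i).

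For (ii), delete the scores of all classes after the first $m$. This cannot reduce the recall of a remaining class, and it leaves an $m$-cell classifier. Part (i) gives $\sum_{k\le m}r_k(h)\le\Psi(m)+\epsilon$. Setting $\pi_{M+1}=0$,

$$\sum_k\pi_kr_k(h)=\sum_{m=1}^M(\pi_m-\pi_{m+1})\sum_{k\le m}r_k(h)\le\sum_k\pi_k\rho_k+\pi_1\epsilon.$$

Since $\pi_1\le1$, this proves (ii). ∎

### 5.3 Summary of the Exact Values

Theorems 1 and 2 determine the infimum, over pairwise separable problems, of the best achievable accuracy. The values are collected in Table 1.

| Classifiers | Class probabilities | Guaranteed accuracy |
|---|---|---|
| All-together | Equal | $\Psi(M)/M$ |
| One convex region per class | Equal | $\Psi(M)/M$ |
| All-together | $\pi_1\ge\dots\ge\pi_M$ | $\sum_k\pi_k\rho_k$ |
| $K$ scores, or $K$ convex cells | Equal | $\min(1,\Psi(K)/M)$ |

Table 1: Exact worst-case accuracies. *In every case the pairwise classifiers have accuracy one.*

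With equally likely classes, reshaping the class regions therefore gains nothing in the worst case. Guaranteeing accuracy $a$ requires at least $2^{aM-1}$ cells, and guaranteeing accuracy one requires exactly $2^{M-1}$. The latter is the number of paths through the decision graph of Platt et al. (2000).

## 6. The Effect of a Margin

The training set in Theorem 2 has an extremely small margin, so it is natural to ask whether the loss persists in the setting for which SV methods are designed. Subsection 6.1 treats margins polynomial in $1/M$, and Subsection 6.2 margins independent of $M$. Classes are weighted equally throughout.

### 6.1 Polynomial Margins

Here Gaussian noise replaces the random scales, and log-concavity replaces the subcube structure. Let $\Gamma$ denote standard Gaussian measure in the relevant dimension.

**Lemma 2** *Let $\lambda$ be a log-concave probability density with respect to $\Gamma$, and let $\kappa=\int\lambda\ln\lambda\,d\Gamma$. For $\|\mathbf u\|\le1$,*

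$$\lambda(\mathbf u)\ge1-\tfrac12\|\mathbf u\|^2-5000\,\kappa.$$

**Proof of Lemma 2**

We may assume that $\lambda(\mathbf u)<1$. Let $t=\int\max(1-\lambda,0)\,d\Gamma$ be the total variation distance from $\Gamma$. Pinsker's inequality states that $t^2\le\kappa/2$.

Suppose first that $\mathbf u$ is not in the interior of the convex set $\{\lambda>0\}$. Then $\lambda$ vanishes on an open half-space whose boundary contains $\mathbf u$. This half-space has Gaussian measure greater than $1/100$, so $5000\kappa\ge10^4t^2\ge1$ and the claim holds.

Otherwise the concave function $\ln\lambda$ has a supergradient $\mathbf v$ at $\mathbf u$, so that

$$\lambda(\mathbf x)\le\lambda(\mathbf u)\exp\big(\mathbf v^T(\mathbf x-\mathbf u)\big)\quad\text{for all }\mathbf x. \tag{8}$$

Integration gives $1\le\lambda(\mathbf u)\exp(\frac12\|\mathbf v\|^2-\mathbf v^T\mathbf u)$, and the exponent is at most $\|\mathbf v\|^2+\frac12\|\mathbf u\|^2$. Since also $\lambda(\mathbf u)\ge0$,

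$$1-\lambda(\mathbf u)\le\min(1,\|\mathbf v\|)^2+\tfrac12\|\mathbf u\|^2. \tag{9}$$

By equation (8), $\lambda\le e^{-\|\mathbf v\|}$ on the set where $\mathbf v^T(\mathbf x-\mathbf u)\le-\|\mathbf v\|$. The measure of this set is at least the probability that a standard normal variable is below $-2$, which exceeds $1/50$. Hence

$$t\ge\frac{1-e^{-\|\mathbf v\|}}{50}\ge\frac{\min(1,\|\mathbf v\|)}{100}.$$

The first term on the right of equation (9) is thus at most $10^4t^2\le5000\kappa$. ∎

**Theorem 3 (Polynomial Margin)** *For every $M\ge2$ there is a problem with pairwise margin $1/(2M^2)$ on which, for every $K$, every $K$-cell classifier satisfies $V(h)\le4+10^4\ln K$.*

**Proof of Theorem 3**

Use the coordinates of Subsection 5.1. Let $Q_A$ be the distribution under which $x_{AB}=1/M$ for all $B\ne A$, while the other coordinates are independent standard normal variables.

Consider a cell $c$ with $\Gamma(c)>0$, and let $\nu$ be $\Gamma$ conditioned on $c$. For $\mathbf u\in\mathbb R^{M-1}$, take the section of $c$ on which the coordinates involving $A$ equal $\mathbf u$. Let $\lambda_{c,A}(\mathbf u)$ be the Gaussian measure of this section divided by $\Gamma(c)$. This is the density, with respect to Gaussian measure, of the corresponding marginal of $\nu$. It is log-concave, because integrating out variables preserves log-concavity (Prékopa, 1973). Denote its relative entropy by $\kappa_{c,A}$.

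Shearer's inequality takes the form

$$\sum_{A\in\Theta}\kappa_{c,A}\le2\ln\frac1{\Gamma(c)}. \tag{10}$$

To see this, order the coordinates. The chain rule writes the relative entropy of $\nu$, which is $\ln(1/\Gamma(c))$, as a sum of one conditional term per coordinate. It writes $\kappa_{c,A}$ as a similar sum over the coordinates involving $A$, with less conditioning. By convexity of relative entropy, removing conditioning cannot increase a term. Each coordinate involves two classes, and equation (10) follows.

The coordinates fixed by $Q_A$ have squared norm at most $1/M$, so Lemma 2 gives

$$Q_A(c)\ge\Gamma(c)\left(1-\frac1{2M}-5000\,\kappa_{c,A}\right).$$

Sum this over the classes $A\ne\vartheta(c)$ and then over the cells with $\Gamma(c)>0$. Writing $V_Q$ for total recall under the $Q_A$, the left-hand side is at most $M-V_Q(h)$. By equation (10),

$$V_Q(h)\le\frac32+10^4\sum_c\Gamma(c)\ln\frac1{\Gamma(c)}\le\frac32+10^4\ln K.$$

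Finally the supports must be bounded. The squared norm of the Gaussian coordinates under $Q_A$ has mean at most $M^2/2$ and variance at most $M^2$. By Chebyshev's inequality it exceeds $M^2$ with probability at most $4/M^2$. Condition each $Q_A$ on the complementary event, which changes any total recall by at most $4/M\le2$. All points now have norm at most $2M$, and scaling by $1/(2M)$ gives the stated margin. ∎

By Theorem 1, the order $\log K$ in Theorem 3 is optimal for $2\le K\le2^{M-1}$. No attempt has been made to optimise the constant.

### 6.2 Fixed Margins

The accuracy can fall polynomially in $M$ even when the margin does not shrink. In the following construction each pair of classes is easy to separate apart from a bounded number of points. A pairwise classifier can memorise its own exceptions, but $M$ scores cannot memorise all of them.

**Theorem 4 (Loss at a Fixed Margin)** *For every $\epsilon\in(0,1/4)$ there is $\gamma>0$ with the following property. For all large $M$ there is a training set of pairwise margin $\gamma$, in dimension $O(\log M)$, on which every all-together classifier satisfies $V(h)/M\le M^{-1/2+2\epsilon}$.*

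**Proof of Theorem 4**

All implied constants depend only on $\epsilon$. Choose $\eta\in(0,1/2)$ with $\eta+H(\eta)\le\epsilon$, where $H$ is binary entropy in bits. Choose $L=2^l$ with $(L-1)^\eta\ge64$, and put

$$n=\lceil\tfrac12\log_2M\rceil,\quad m=\lceil6/\epsilon\rceil,\quad D=\lceil128m^2\eta^{-2}\ln M\rceil,\quad N=\lfloor M^{3/2-\epsilon}\rfloor.$$

*The training set.* Give each class $A$ a word $(a_1,\dots,a_n)$ of non-zero vectors in $\mathbb F_2^l$, so that any two words agree in at most $\eta n$ positions. Such words exist by a union bound, since two random words fail with probability at most $2^n(L-1)^{-\eta n}\le M^{-5/2}$.

For a *tag* $\mathbf z\in(\mathbb F_2^l)^n$, let $u_A(\mathbf z)$ be the fraction of positions at which $a_j\cdot z_j=0$. Let $\mathbf e(\mathbf z)\in\mathbb R^{nL}$ be the concatenation of the indicator vectors of the $z_j$, scaled to unit norm. Then $u_A$ is a linear function of $\mathbf e(\mathbf z)$, with weight vector of norm $\sqrt{L/2}$.

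Draw $N$ independent training points as follows. The class $A$ is uniform, and the tag is uniform among the $(L/2)^n$ tags with $u_A(\mathbf z)=1$. The feature vector is $(\mathbf e(\mathbf z),\boldsymbol\xi)$, where $\boldsymbol\xi$ is independent and uniform on $\{\pm D^{-1/2}\}^D$.

*The margin.* Call a point of class $B\ne A$ an *exception for $A$* if $u_A(\mathbf z)>1-\eta$. In the positions where the two words differ, the values $a_j\cdot z_j$ are independent fair bits. There are at least $(1-\eta)n$ such positions. A point of class $B$ is therefore an exception for $A$ with probability at most

$$2^{H(\eta)n-(1-\eta)n}\le M^{-(1-\epsilon)/2}.$$

With probability tending to one, the following three statements all hold.

1. Every class has at least $N/(2M)$ points. This follows from Chernoff's bound.
2. For all $A\ne B$, class $B$ has fewer than $m$ exceptions for $A$. Their expected number is at most $M^{-\epsilon/2}$, so a given pair fails with probability at most $M^{-\epsilon m/2}\le M^{-3}$.
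3. Distinct points satisfy $|\boldsymbol\xi_i^T\boldsymbol\xi_{i'}|\le\eta/(4m)$. By Hoeffding's inequality a given pair fails with probability at most $2M^{-4}$.

For each pair of classes fix an order $A,B$, and let $I$ index the exceptions for $A$ in class $B$. Define

$$f_{AB}=u_A(\mathbf z)-1+\frac\eta2-\sum_{i\in I}\boldsymbol\xi_i^T\boldsymbol\xi .$$

This is at least $\eta/4$ on class $A$, and at most $-\eta/4$ on the points of class $B$ outside $I$. On the points in $I$ it is at most $3\eta/4-1\le-\eta/4$. Its weight vector has norm at most $\sqrt L+m$. After the points are scaled by $1/\sqrt2$, the pairwise margin is at least

$$\gamma=\frac{\eta}{4\sqrt2\,(\sqrt L+m)},$$

which does not depend on $M$.

*The accuracy.* Condition on all $N$ feature vectors, whose dimension is $d=nL+D=O(\log M)$. The outputs of an all-together classifier on them are determined by the signs of $N\binom M2$ linear functions of its $M(d+1)$ parameters. Any $s$ linear functions of $p$ variables take at most $(2s+1)^p$ sign patterns, counting zeros. The number $\Pi$ of possible output lists therefore satisfies

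$$\log_2\Pi\le M(d+1)\log_2(NM^2)=O(M\log^2M).$$

Let $k(\mathbf z)$ be the number of classes with $u_A(\mathbf z)=1$. Given the features, the true labels are independent, and that of point $i$ is uniform on $k(\mathbf z_i)$ classes. Put $\Lambda=\sum_i1/k(\mathbf z_i)$. For a fixed output list, the number $X$ of correct outputs has conditional expectation $\mathbb E[2^X]\le e^\Lambda$. If $X^*$ is the maximum of $X$ over all the lists, then Jensen's inequality gives

$$\mathbb E[X^*\mid\text{features}]\le\log_2\Pi+2\Lambda.$$

A tag $\mathbf z$ has probability $k(\mathbf z)/(M(L/2)^n)$, and there are $L^n$ tags. Hence $\mathbb E[\Lambda]\le N2^n/M\le2M$, and so $\mathbb E[X^*]=O(M\log^2M)$.

By Markov's inequality, some training set satisfies the three statements above and has $X^*=O(M\log^2M)$. On this set every all-together classifier has

$$V(h)\le\frac{2MX^*}N=O\big(M^{1/2+\epsilon}\log^2M\big),$$

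which is at most $M^{1/2+2\epsilon}$ for large $M$. ∎

A fixed margin does nevertheless rule out total recall as low as $\log M$. The proof uses random Gaussian scores, in the manner of the rounding of Karger, Motwani, and Sudan (1998).

**Theorem 5 (Gain from a Fixed Margin)** *There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,1]$ and all large $M$, every problem of pairwise margin $\gamma$ has an all-together classifier with $V(h)\ge M^{c\gamma^2}$.*

**Proof of Theorem 5**

Write $\hat{\mathbf x}=(\mathbf x,1)/\|(\mathbf x,1)\|$. Comparing linear scores of $\hat{\mathbf x}$ is the same as comparing affine scores of $\mathbf x$. Each $f_{AB}$ has offset of absolute value at most one, and so gives a unit vector which separates the two normalised classes with margin $\gamma/2$. The class means $\boldsymbol\mu_A$ of $\hat{\mathbf x}$ are therefore at least $\gamma$ apart.

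Let $n=\lfloor\sqrt M\rfloor$ and $T=\sqrt{2\ln n}$. Independently draw standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$ and a uniform set of $n$ classes. Let $\vartheta$ maximise $\boldsymbol\xi^T\boldsymbol\mu_A$ over this set. For a value $\alpha\in(0,1)$ to be chosen, put

$$\mathbf w=\alpha\boldsymbol\xi+\sqrt{1-\alpha^2}\,\boldsymbol\xi'.$$

Then $\mathbf w$ is standard Gaussian, and $\vartheta$ takes each value with probability at most $n/M\le1/n$.

Draw one independent point from each class, let $\mathbf x$ be that of class $\vartheta$, and put $Z=\boldsymbol\xi^T\hat{\mathbf x}$. Sudakov's minoration states that, for $n$ vectors at least $\gamma$ apart, the expected largest inner product with $\boldsymbol\xi$ is at least an absolute constant times $\gamma\sqrt{\ln n}$ (Ledoux & Talagrand, 1991, Ch. 3). Moreover, $|Z|$ is at most the largest absolute value of $n$ standard normal variables. There are thus absolute constants $0<c_1\le1$ and $C_1\geq 1$ with

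$$\mathbb E[Z]\ge c_1\gamma T,\qquad\mathbb E[Z^2]\le C_1T^2.$$

Take $\alpha=c_1\gamma/(C_1+1)$ and $\tau=(T-\alpha Z)/\sqrt{1-\alpha^2}$. Expanding the square gives $\mathbb E[\tau^2]\le(1-c_2\gamma^2)T^2$, where $c_2=c_1^2/(C_1+1)$.

Given $Z$, the event $\mathbf w^T\hat{\mathbf x}>T$ requires a standard normal variable to exceed $\tau$. This has probability at least $(2\pi)^{-1/2}\exp(-(|\tau|+1)^2/2)$. By Jensen's inequality,

$$P(\mathbf w^T\hat{\mathbf x}>T)\ge(2\pi e)^{-1/2}\,e^{-T}\,n^{-1+c_2\gamma^2}. \tag{11}$$

Now take $n$ independent copies $(\vartheta_i,\mathbf w_i)$. If the label $\vartheta_i$ occurs only once, give that class the score $\mathbf w_i^T(\mathbf x,1)$. Give all remaining classes a sufficiently negative constant score.

Condition on one copy and on a test point from its class. Each other copy repeats the label, or has $\mathbf w_i^T\hat{\mathbf x}\ge T$, with probability at most $3/(2n)$. The probability that no other copy does either is at least $(1-3/(2n))^{n-1}$, which exceeds $1/5$ for large $n$. Summing equation (11) over the copies gives

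$$\mathbb E[V(h)]\ge\tfrac15(2\pi e)^{-1/2}\,e^{-T}\,n^{c_2\gamma^2}.$$

For large $M$ this exceeds $M^{c_2\gamma^2/4}$, and some outcome att ains at least the mean. ∎

## 7. Examples

Table 2 evaluates equation (1) for the numbers of classes in the experiments of Hill and Doucet (2007), and for a thousand classes.

| $M$ | 3 | 4 | 6 | 7 | 11 | 26 | 1000 |
|---|---|---|---|---|---|---|---|
| Guaranteed accuracy (%) | 83.3 | 75.0 | 58.3 | 53.6 | 39.8 | 21.6 | 1.1 |

Table 2: Accuracy guaranteed by pairwise separability. *These are worst-case values and are not experimental results.*

For three classes the worst case is attained by six points. In the coordinates $(x_{AB},x_{BC},x_{CA})$ take

$$A:(1,\pm4,-1),\qquad B:(-1,1,\pm4),\qquad C:(\pm4,-1,1).$$

Each coordinate separates the corresponding pair of classes, and the set is invariant under permutations of the classes.

Suppose that some scores classified all six points correctly. A small change of offsets would remove any ties, and averaging over the permutations would preserve the resulting strict inequalities. The averaged scores have the form

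$$g_A(\mathbf x)=\alpha(x_{AB}+x_{AC})+b,$$

and similarly for $B$ and $C$. At every training point the true class then scores $2\alpha+b$, while its rivals score $3\alpha+b$ and $-5\alpha+b$. No value of $\alpha$ makes the true class the strict winner. Together with Theorem 1, this shows that the best accuracy is exactly $5/6$.

The SV refinement can do worse than this. The Weston–Watkins objective is invariant under the same permutations and is strictly convex in the weights. Its optimal weights therefore have the form above, and equal offsets are optimal. With a positive hinge threshold $\varepsilon$, the loss at each point is

$$\max(\varepsilon+\alpha,0)+\max(\varepsilon-7\alpha,0).$$

This has slope $-6$ at $\alpha=0$, so the optimum has $\alpha>0$ for every positive regularisation constant. That solution misclassifies all six points, although the hard-margin pairwise classifiers make no errors.

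## 8. Conclusion

The worst-case cost of converting perfect pairwise classifiers into an all-together classifier has been determined exactly. With equally likely classes, the equivalent of about $1+\log_2M$ classes can be kept. A knockout scheme achieves this without retraining, and no choice of loss or of convex class regions can guarantee more in the same feature space. Agreement between pairwise and all-together error rates in experiments must therefore come from further structure in the data or the kernel.

The logarithmic order persists at polynomially small margins. At a fixed margin $\gamma$ our bounds do not match. The guaranteed accuracy is at least $M^{-1+c\gamma^2}$, and it is at most $M^{-1/2+\epsilon}$ once $\gamma$ is small enough in terms of $\epsilon$. The exact exponent remains open.
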